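\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage{xcolor} \definecolor{shadecolor}{rgb}{.95,.95,.95}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Y}{\mathcal{Y}}

\title{A Short Proof of the Characterization of\\ Finitely Completable Sampling Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question in low-rank matrix completion is which patterns of observed entries leave only finitely many completions. For rank-$r$ matrices with $r+1$ observations in each column, Pimentel-Alarc\'on, Boston and Nowak answered it with a counting condition. This paper gives a short proof of their theorem using linear algebra and differentiation. After linearization, each column contributes one rank-one matrix. We take a minimal linear relation among these matrices and differentiate it with respect to each of the two factors of the data matrix. The counting condition follows directly. The proof needs no induction, no decomposition of the pattern, and no theorem from matching or matroid theory.
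\end{abstract}

\section{Introduction}
\label{introSec}

Low-rank matrix completion (LRMC) is the task of recovering a $d\times N$ matrix of rank $r$ from some of its entries. The best known guarantees concern entries sampled at random \cite{candes-recht}. When the sampling pattern is fixed, the first thing to decide is whether the observations leave finitely or infinitely many candidates.

For generic data this can be read from the rank of a Jacobian \cite{rigidity,kiraly}, but a rank test does not tell us what the good patterns look like. Pimentel-Alarc\'on, Boston and Nowak \cite{pbn} described them by counting rows and columns, in the case where each column has $r+1$ observations. Their argument uses regular sequences, resultants and an induction over variables. Tsakiris \cite{tsakiris} later gave a different proof, which combines matroid base packing with the theory of linkage matching fields.

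The contribution of this paper is a simpler proof of the same theorem, in both directions and for all $d$, $N$ and $r$. The difficulty is to show that the observations can be redundant only when the count forces them to be. We settle this with two applications of the product rule (Lemma~\ref{circuitLem}). The only results we quote are the constant rank theorem and the Jacobian criterion for algebraic independence, and they serve only for the standard passage to the linearized problem.

\subsection*{Organization of the Paper}
Section~\ref{modelSec} sets up the model and states the theorem. Section~\ref{contextSec} compares the proof with earlier ones and identifies the ideas it borrows. Section~\ref{proofSec} contains the whole proof.

\section{Model and Main Result}
\label{modelSec}

Let $X$ be a real $d\times N$ matrix of rank $r\geq 1$, so that in particular $N\geq r$. The ones of a binary $d\times N$ matrix $\Omega$ mark the observed positions, and $X_\Omega$ is the list of observed entries. A \emph{rank-$r$ completion} of $X_\Omega$ is a real matrix $X'$ of rank $r$ with $X'_\Omega=X_\Omega$. We write $\omega_i\subset\{1,\dots,d\}$ for the set of rows observed in column $i$, and make the same assumption as \cite{pbn}:

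\begin{shaded}
\begin{itemize}
\item[\textbf{A1}] $|\omega_i|=r+1$ for $i=1,\dots,N$.
\end{itemize}
\end{shaded}

We factor $X=U\Theta$, where $U\in\R^{d\times r}$ and $\Theta=[\,\theta_1\ \cdots\ \theta_N\,]\in\R^{r\times N}$. \emph{Almost every} $X$ refers to Lebesgue measure on the pairs $(U,\Theta)$. In \cite{pbn} it refers to the uniform measure on the column space times Lebesgue measure on the coefficients. The two notions agree, because a Gaussian $U$ has a uniformly distributed span, and a change of basis acts on $\Theta$ by an invertible linear map.

For a matrix $\Omega'$ consisting of some columns of $\Omega$, let $n(\Omega')$ count those columns, and let $m(\Omega')$ count the rows in which at least one of them has a one.

\begin{framed}
\begin{theorem}[Theorem 1 in \cite{pbn}]
\label{mainThm}
Fix $\Omega$ satisfying \textbf{A1}. Then $X_\Omega$ has finitely many rank-$r$ completions for almost every $X$ if and only if one can select $r(d-r)$ columns of $\Omega$ so that each nonempty set $\Omega'$ of selected columns obeys
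\begin{align}
\label{countEq}
m(\Omega')\ \geq\ n(\Omega')/r+r.
\end{align}
\end{theorem}
\end{framed}

We prove Theorem~\ref{mainThm} in Section~\ref{proofSec}. It helps to read \eqref{countEq} as $n\leq r(m-r)$. Each of the $n$ columns gives one equation, and an $r$-dimensional subspace seen through $m$ rows has $r(m-r)$ degrees of freedom.

\begin{example}
If $r=1$, the sets $\omega_i$ are the edges of a multigraph on $d$ vertices. The theorem asks for $d-1$ edges that contain no cycle, that is, for a spanning tree.
\end{example}

\section{Previous Work and Implications}
\label{contextSec}

\subsection*{Earlier Proofs}
The argument in \cite[Lemmas 2--7]{pbn} attaches a polynomial to each column and studies minimal algebraically dependent sets of these polynomials. It uses resultants to argue that such a set determines one row of a basis of the column space, and then propagates this inductively to the other rows. Tsakiris \cite{plucker} has pointed out that the algebraic-geometric analysis of \cite{pbn} requires revision. We rely on none of it.

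The simplest earlier proof that we know is in \cite{tsakiris}, where the essential case $N=r(d-r)$ is treated. Sufficiency takes three stages. First, following an idea credited there to Amini, one constructs an auxiliary matroid and applies the base packing theorem of Edmonds and Fulkerson \cite{edmonds} to split the pattern into $r$ supports of linkage matching fields. Second, a theorem of Sturmfels and Zelevinsky \cite{sturmfels} turns each part into local coordinates on the Grassmannian. Third, one builds a special matrix that is isolated among its completions, and passes to generic matrices by semicontinuity of fiber dimension. In our proof the linearization plays the role of this last passage. The auxiliary matroid, both quoted theorems and the special matrix are all replaced by Lemma~\ref{circuitLem}. On the other hand, \cite{tsakiris} also covers arbitrary infinite fields and certain patterns outside \textbf{A1}, which we do not consider.

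One could also obtain our Lemma~\ref{independenceLem} by combining two theorems of Lov\'asz \cite{lovasz}, on generic points of subspaces and on Dilworth truncation (see \cite{antolini} for a recent account of the latter). This would move the work into those theorems, and we use neither.

\subsection*{Borrowed Ideas}
Lemma~\ref{linearLem} is the Jacobian test of \cite{rigidity,kiraly} with the coefficients eliminated, and we prove it for completeness. The necessity of \eqref{countEq} is the usual dimension count \cite{kiraly,pbn}. The vectors $a_i$ below appear in \cite{identifiability,pbn}, and the plan of counting the elements of a minimal dependent set is that of \cite[Lemma 5]{pbn}.

The first step in the proof of Lemma~\ref{circuitLem} is a linear counterpart of \cite[Lemma 6]{pbn}. It is also an instance of a principle in \cite{lovasz}: if a generic point of a subspace lies in the span of the other points, then so does the whole subspace. The relation that we differentiate is an equilibrium stress in the sense of rigidity theory, where Connelly \cite{connelly} used generic stresses to constrain other realizations. What we add is the second step, which produces new relations from the given one, so that minimality alone finishes the proof.

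\subsection*{What the Proof Gives}
When the condition of Theorem~\ref{mainThm} fails, the proof shows that almost every $X$ has infinitely many real rank-$r$ completions. When it holds, the finiteness covers all completions, including those whose column space is not in general position.

\section{Proof of Theorem \ref{mainThm}}
\label{proofSec}

A set of rows used as a subscript denotes restriction to those rows. We write $v(j)$ for the $j^{\rm th}$ entry of a vector $v$, and $e_1,\dots,e_r$ for the canonical basis of $\R^r$. Matrices carry the entrywise inner product.

\subsection*{Generic Factorizations}
Call a point \emph{generic} if its coordinates are algebraically independent over $\Q$. Almost every point is generic, since there are countably many nonzero polynomials over $\Q$ and each vanishes on a null set. From now on we fix a generic pair $(U,\Theta)$ and put $X=U\Theta$. In particular, $\Theta$ has rank $r$, and any $r$ rows of $U$ are linearly independent.

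Let $K\subset\R$ be the field generated by the entries of $U$ and $\Theta$. Each element of $K$ is a unique rational function over $\Q$ of these entries. Hence \emph{an equation between elements of $K$ is an identity, and may be differentiated with respect to any entry of $U$ or $\Theta$.}

We will use two textbook facts about a polynomial map $\varphi=(\varphi_1,\dots,\varphi_s)$ with rational coefficients and a generic point $z$.
\begin{itemize}
\item[(F1)] Every vector in $\ker D\varphi(z)$ is the velocity at $z$ of a smooth curve on which $\varphi$ is constant. This is the constant rank theorem \cite[Theorem 4.12]{lee}. It applies because a minor of $D\varphi$ that vanishes at $z$ vanishes identically, so the rank is constant near $z$.
\item[(F2)] If $g$ is a polynomial over $\Q$ and $Dg(z)$ vanishes on $\ker D\varphi(z)$, then $g$ is algebraic over $\Q(\varphi_1,\dots,\varphi_s)$. This is the Jacobian criterion \cite{ehrenborg}: in characteristic zero, the transcendence degree of a family of polynomials equals the generic rank of its Jacobian.
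\end{itemize}

\subsection*{The Matrices $M_i$}
By \textbf{A1}, the matrix $U_{\omega_i}$ has $r+1$ rows and rank $r$. So up to scale there is exactly one nonzero vector $a_i\in\R^d$ that is supported in $\omega_i$ and satisfies $U^\T a_i=0$. We choose it with entries in $K$. For $w\in\R^d$,
\begin{align}
\label{localEq}
a_i^\T w=0\quad\Longleftrightarrow\quad w_{\omega_i}=U_{\omega_i}c\ \text{ for some } c\in\R^r.
\end{align}
Define $M_i:=a_i\theta_i^\T$. For a set $R$ of at least $r$ rows, define
\begin{align*}
\Y(R)\ :=\ \big\{\,Y\in\R^{d\times r}\ :\ U^\T Y=0,\ \text{and $Y$ is zero outside the rows in $R$}\,\big\}.
\end{align*}
This space has dimension $r(|R|-r)$, and it contains $M_i$ whenever $\omega_i\subset R$. We abbreviate $\Y:=\Y(\{1,\dots,d\})$.

\begin{lemma}
\label{linearLem}
$X_\Omega$ has finitely many rank-$r$ completions if and only if $M_1,\dots,M_N$ span $\Y$.
\end{lemma}

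\begin{proof}
Let $\varphi$ be the map $(U,\Theta)\mapsto(U\Theta)_\Omega$. Its derivative in the direction $(W,B)$ is $(W\Theta+UB)_\Omega$. Since $\langle M_i,W\rangle=a_i^\T W\theta_i$, applying \eqref{localEq} to the vectors $W\theta_i$ gives
\begin{align}
\label{kernelEq}
W\perp M_1,\dots,M_N\quad\Longleftrightarrow\quad (W,B)\in\ker D\varphi\ \text{ for some } B.
\end{align}
\begin{itemize}
\item[($\Rightarrow$)]
If the $M_i$ do not span $\Y$, take a nonzero $W\in\Y$ orthogonal to all of them, and take $B$ as in \eqref{kernelEq}. The matrix $W\Theta$ is nonzero and orthogonal to $UB$, so $W\Theta+UB\neq0$. By (F1), $\varphi$ is constant on a curve $(U(t),\Theta(t))$ that leaves $(U,\Theta)$ with velocity $(W,B)$. For small $t$ the products $U(t)\Theta(t)$ are rank-$r$ completions. Their derivative at $t=0$ is nonzero, so there are infinitely many of them.

\item[($\Leftarrow$)]
Suppose the $M_i$ span $\Y$, and let $(W,B)\in\ker D\varphi$. By \eqref{kernelEq}, $W\perp\Y$, so $W=UG$ for some $G$. Then $W\Theta+UB=U(G\Theta+B)$. This matrix vanishes on $\Omega$ and each $U_{\omega_i}$ is injective, so it is zero. Thus the derivative of each entry $x$ of $U\Theta$ vanishes on $\ker D\varphi$.

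By (F2), there is a polynomial $P$ over $\Q$ such that $P(X_\Omega,x)=0$ and the univariate polynomial $P(X_\Omega,\cdot)$ is nonzero. The equation is an identity in $(U,\Theta)$, so it holds for every matrix of rank $r$. In any completion, the entry in the position of $x$ is therefore one of the finitely many roots of $P(X_\Omega,\cdot)$. \qedhere
\end{itemize}
\end{proof}

\subsection*{Linear Independence}
It remains to decide which sets of the $M_i$ are linearly independent. For a set $J$ of columns, let $\omega(J):=\bigcup_{i\in J}\omega_i$.

\begin{lemma}
\label{independenceLem}
The matrices $\{M_i\}_{i\in I}$ are linearly independent if and only if $|J|\leq r(|\omega(J)|-r)$ for every nonempty $J\subset I$.
\end{lemma}

This will follow from the next lemma, which is the heart of the proof. Call a family \emph{minimally dependent} if it is linearly dependent and all its proper subfamilies are independent.

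\begin{lemma}
\label{circuitLem}
If $\{M_i\}_{i\in C}$ is minimally dependent, then it spans $\Y(\omega(C))$.
\end{lemma}

The idea is to examine a column $w$ of a matrix orthogonal to the family. Differentiating the dependence in $\Theta$ shows that on each $\omega_i$, the vector $w$ agrees with some $Uc_i$. Differentiating it in $U$ shows that the $c_i$ coincide.

\begin{proof}
By minimality, the linear relation among $\{M_i\}_{i\in C}$ is unique up to scale, and all its coefficients are nonzero. They can be taken in $K$, because the $M_i$ have entries in $K$. Absorbing them into the $a_i$, which may now depend on both $U$ and $\Theta$, we can write the relation as
\begin{align}
\label{relationEq}
\sum_{i\in C}a_i\theta_i^\T\ =\ 0.
\end{align}
Every partial derivative of $a_i$ is again supported in $\omega_i$.

Let $W\in\Y(\omega(C))$ be orthogonal to $M_i$ for all $i\in C$, and let $w=We_q$ be any of its columns. It suffices to show that $w=0$.

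\medskip
\noindent\emph{Step 1: differentiate in $\Theta$.}
Fix $k\in C$, and let $\partial$ be the derivative with respect to $\theta_k(q)$. From \eqref{relationEq},
\begin{align*}
a_ke_q^\T\ =\ -\sum_{i\in C}(\partial a_i)\,\theta_i^\T .
\end{align*}
Differentiating $U^\T a_i=0$ gives $U^\T\partial a_i=0$, so $\partial a_i$ is a multiple of $a_i$. Hence $a_ke_q^\T$ is a linear combination of $\{M_i\}_{i\in C}$, and $a_k^\T w=\langle a_ke_q^\T,W\rangle=0$. By \eqref{localEq}, for each $k\in C$ there is a vector $c_k\in\R^r$ with
\begin{align}
\label{patchEq}
w_{\omega_k}\ =\ U_{\omega_k}c_k .
\end{align}

\noindent\emph{Step 2: differentiate in $U$.}
Now let $\partial$ be the derivative with respect to the $(j,p)$ entry of $U$. This time $U^\T a_i=0$ gives $U^\T\partial a_i=-a_i(j)\,e_p$. Since $\partial a_i$ is supported in $\omega_i$, \eqref{patchEq} yields
\begin{align*}
w^\T\partial a_i\ =\ c_i^\T U^\T\partial a_i\ =\ -c_i(p)\,a_i(j).
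\end{align*}
Differentiating \eqref{relationEq} and then multiplying on the left by $-w^\T$, we obtain
\begin{align*}
\sum_{i\in C}c_i(p)\,a_i(j)\,\theta_i^\T\ =\ 0 .
\end{align*}
The left side is row $j$ of $\sum_{i\in C}c_i(p)M_i$. As $j$ was arbitrary,
\begin{align*}
\sum_{i\in C}c_i(p)\,M_i\ =\ 0 .
\end{align*}
This relation must be a multiple of \eqref{relationEq}, so $c_i(p)$ does not depend on $i$. This holds for each $p$, so all the $c_i$ equal one vector $c$.

\medskip
Thus $w$ agrees with $Uc$ on $\omega(C)$. Since $W\in\Y(\omega(C))$, we also know that $w$ is zero outside $\omega(C)$ and that $w^\T U=0$. Therefore $w^\T w=w^\T Uc=0$.
\end{proof}

Lemma~\ref{independenceLem} and Theorem~\ref{mainThm} now follow by counting dimensions.

\begin{proof}[Proof of Lemma \ref{independenceLem}]
\leavevmode
\begin{itemize}
\item[($\Rightarrow$)]
For nonempty $J\subset I$, the $|J|$ independent matrices $\{M_i\}_{i\in J}$ lie in $\Y(\omega(J))$, whose dimension is $r(|\omega(J)|-r)$.
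\item[($\Leftarrow$)]
A dependent family contains a minimally dependent subfamily $\{M_i\}_{i\in C}$, whose span has dimension $|C|-1$. By Lemma~\ref{circuitLem}, $|C|-1=r(|\omega(C)|-r)$, so the inequality fails for $J=C$. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainThm}]
The $M_i$ lie in $\Y$, which has dimension $r(d-r)$. By Lemma~\ref{linearLem}, $X_\Omega$ has finitely many rank-$r$ completions if and only if some $r(d-r)$ of the $M_i$ are linearly independent. By Lemma~\ref{independenceLem}, this happens if and only if $\Omega$ has $r(d-r)$ columns all of whose nonempty subsets $\Omega'$ satisfy $n(\Omega')\leq r(m(\Omega')-r)$, which is \eqref{countEq}. The equivalence holds for every generic $(U,\Theta)$, and hence for almost every $X$.
\end{proof}

\section{Conclusions}
We have given a short proof of the characterization in \cite{pbn} of finitely completable patterns with $r+1$ observations per column. Once the problem is linearized, the theorem rests on one fact: a minimally dependent set of constraints removes all the degrees of freedom on the rows that it touches. This fact follows by differentiating the dependence in each factor of $X=U\Theta$.

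\end{document}
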